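\documentclass[10pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\AF}{\mathcal{A}_{\mathcal{F}}}
\newcommand{\Ft}{\tilde F_{\rm nn}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{A Short Proof of the Approximation Theorem for Bi-Lipschitz Maps\\ by Invertible Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Zhou and Zou proved that the values of a bi-Lipschitz map on a uniform grid can be fitted to any tolerance by a coupling-based invertible neural network, with explicit Lipschitz bounds for the network and its inverse. Their proof moves the points one at a time, in four stages and five lemmas. We give a proof of about a page that uses three explicit coupling layers. The last layer samples a fixed cosine, and the intermediate value theorem adapts the targets to it, so that they never have to be separated. The network is shorter and the Lipschitz bounds are smaller. We also recover their $\LL^2$ estimate for the forward map. Their $\LL^2$ estimate for the inverse map fails as stated, and we prove it for a modified network.
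\end{abstract}

\section{Introduction}

Invertible neural networks (INNs) provide a map and its inverse from one set of parameters. The most common ones are compositions of coupling layers \cite{NICE,RealNVP} or of flows of ordinary differential equations. Both classes have universal approximation properties \cite{Teshima,Ishikawa,LLS}. The main theorem of Jin, Zhou and Zou \cite[Theorem 2.1]{JZZ} is a quantitative result in this direction: the values of a bi-Lipschitz map at $N$ grid points can be fitted within $\epsilon$ by a coupling-based INN of depth $O(N)$, and the INN and its inverse have explicitly bounded Lipschitz constants. (Statement numbers refer to the arXiv version of August 2023.)

The constructions of Li et al \cite{LLS} and Ruiz-Balet and Zuazua \cite{RZ} match finite point sets by first making the points distinct in one coordinate, and then using this coordinate to steer the others. The shortest version known to us is the two-stage scheme of \'Alvarez-L\'opez et al \cite[Theorem 1]{AHZ}; see \cite{ALZ,LLZ} for recent results on semi-autonomous and autonomous flows. That theorem states no Lipschitz bound, and the slopes in its second stage depend on the gaps between the projected targets. To control these gaps, Jin et al build an additional network that spreads the targets apart \cite[Lemmas 2.4 and 2.5]{JZZ}. They then estimate the Jacobians of a separate localized flow for each point and each of three stages.

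In this work we show that the targets need not be separated at all. We fix the profile of the last layer in advance, as a cosine of period $2\epsilon$. Within $\epsilon$ of the first coordinate of each target, the cosine takes exactly the value by which the last coordinate must be corrected, and we send the point there. Coinciding coordinates do no harm, and the Lipschitz constant of the layer is read off from the cosine. The whole proof consists of Lemma \ref{lem:shear} and the proof of Theorem \ref{thm:main}. It gives \cite[Theorem 2.1]{JZZ} in full, in the same network class and within the same layer counts. For $\epsilon=N^{-1/d}$ in dimension $d$, the Lipschitz bound drops from $O(N^3)$ to $O(N^{1+1/d})$.

Several ingredients are borrowed. Our first layer is the digit map of \cite[Lemma 2.2]{JZZ}. Lemma \ref{lem:shear} combines the standard ReLU expansion of a piecewise linear function (see, e.g., \cite{Arora}) with the motions along hyperplanes used in \cite{RZ,AHZ}. The idea of storing one part of a target in the fine position of another part appears in the coding scheme of Park et al \cite{Park} and, closest to our use, in the proof by Koehler et al \cite[Theorem 1]{KMR} that three affine couplings are universal in the Wasserstein distance. The latter proof uses lattice rounding, scalings that tend to zero and a density argument. Our contribution is to decode with a fixed Lipschitz function sampled only at the data, which gives the Lipschitz bounds and the linear size at once. No result from these papers is assumed below.

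Section \ref{sec:constr} contains the proof of the main theorem. Section \ref{sec:error}, which is not needed for it, treats the $\LL^2$ estimates that are deduced from the theorem in \cite{JZZ}. The forward estimate is recovered with the same constants. The inverse estimate is false for the network of \cite{JZZ}, and we give a counterexample and a corrected statement. We do not revisit the application to operator learning in \cite[Section 3]{JZZ}.

\section{Invertible neural networks}\label{sec:INN}

Let $d,n\geq2$, $N=n^d$ and $K=[0,1]^d$. The grid points are $x^\alpha=\alpha/n$ with $\alpha\in\{0,\ldots,n-1\}^d$. We write $x=(x',x_d)\in\R^{d-1}\times\R$, and denote by $e_j$ the coordinate vectors, by $\|\cdot\|_2$ the Euclidean norm and by $L_G$ the Lipschitz constant of a map $G$. An additive coupling layer adds a function of $x'$ to $x_d$, or a function of $x_d$ to $x'$.

With $\sigma(t)=\max(t,0)$ acting componentwise, the control family of \cite{JZZ} is
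\[
\mathcal F=\big\{x\mapsto V\sigma\big(W^{(2)}\sigma(W^{(1)}x+b^{(1)})+b^{(2)}\big)\;:\;V,W^{(i)}\in\R^{d\times d},\ b^{(i)}\in\R^d\big\},
\]
and the attainable set $\AF$ consists of the finite compositions of flow maps of fields in $\mathcal F$. Since $\sigma\circ\sigma=\sigma$, the field $x\mapsto w\,\sigma(a\cdot x+b)$ belongs to $\mathcal F$ for all $w,a\in\R^d$ and $b\in\R$. We call its time-one map a \emph{one-neuron flow}.

\subsection{Construction}\label{sec:constr}

All three layers are shears of the following form.

\begin{lemma}\label{lem:shear}
Let $a\in\R^d$, and let $g$ be a $\lambda$-Lipschitz map from a set of nodes $t_1<\cdots<t_M$ in $\R$ to $a^\perp$. Extend $g$ linearly between consecutive nodes and by constants outside $[t_1,t_M]$. Then the shear
\[
S(x)=x+g(a\cdot x)
\]
is invertible, is a composition of $M+1$ one-neuron flows, and satisfies $L_S,L_{S^{-1}}\leq1+\lambda\|a\|_2$.
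\end{lemma}
\begin{proof}
The extension is $\lambda$-Lipschitz with values in $a^\perp$. Hence $a\cdot S(x)=a\cdot x$ and $S^{-1}(x)=x-g(a\cdot x)$, and both bounds follow. If $w_k\in a^\perp$ is the jump of the slope of $g$ at $t_k$, then
\[
g(a\cdot x)=g(t_1)\,\sigma(1)+\sum_{k=1}^Mw_k\,\sigma(a\cdot x-t_k).
\]
Each of these $M+1$ terms is a field $f$ that is orthogonal to $a$ and depends only on $a\cdot x$. Its time-one map is therefore $x\mapsto x+f(x)$ and preserves $a\cdot x$. Composing these maps adds up the terms.
\end{proof}

We can now prove the main result. The right-hand side of \eqref{eq:lip} is the bound in \cite[Theorem 2.1]{JZZ}. There the targets $y^\alpha$ are the values of a bi-Lipschitz map, while here they are arbitrary.

\begin{theorem}\label{thm:main}
Let $y^\alpha\in\R^d$ be given for each $\alpha$, and let $c=\max_\alpha\|y^\alpha-x^\alpha\|_2+n^{-1}$. For every $\epsilon>0$ there is an invertible map $\Ft\in\AF$ such that $\|\Ft(x^\alpha)-y^\alpha\|_2<\epsilon$ for all $\alpha$, and
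\begin{equation}\label{eq:lip}
\begin{aligned}
L_{\Ft},\,L_{\Ft^{-1}}&\leq\frac n{n-1}\big(1+2N(c+\epsilon)\big)\big(1+\pi\epsilon^{-1}c\big)\\
&\leq\frac n{n-1}(1+6Nc)(1+2N\epsilon)\big(1+6N\epsilon^{-1}c\big).
\end{aligned}
\end{equation}
It is a composition of three additive coupling layers, and of at most $2N+5$ one-neuron flows.
\end{theorem}
\begin{proof}
Let $a=(n^{-1},\ldots,n^{-(d-1)},0)$, so that $\|a\|_2\leq\frac1{n-1}$. The number $t^\alpha=x^\alpha_d+a\cdot x^\alpha$ has the base-$n$ expansion $0.\alpha_d\alpha_1\cdots\alpha_{d-1}$. Thus the $t^\alpha$ are distinct multiples of $N^{-1}$, and $0\leq a\cdot x^\alpha<n^{-1}$. In particular, $|y_d^\alpha-t^\alpha|<c$.

Take an interval $[k\epsilon,(k+1)\epsilon]$, $k\in\mathbb Z$, that contains $y_1^\alpha$. The function $\omega(s)=c\cos(\pi s/\epsilon)$ equals $c$ at one endpoint and $-c$ at the other. Hence some interior point $s^\alpha$ satisfies
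\begin{equation}\label{eq:ivt}
\omega(s^\alpha)=y_d^\alpha-t^\alpha .
\end{equation}
The point $z^\alpha=(s^\alpha,y_2^\alpha,\ldots,y_d^\alpha)$ then satisfies $\|z^\alpha-y^\alpha\|_2<\epsilon$ and $\|z^\alpha-x^\alpha\|_2<c+\epsilon$.

Define three shears by Lemma \ref{lem:shear}, with the following values at the nodes:
\begin{alignat*}{2}
S_1(x)&=x+g_1(a\cdot x),\qquad& g_1(0)&=0,\quad g_1(1)=e_d,\\
S_2(x)&=x+g_2(x_d),& g_2(t^\alpha)&=\big((z^\alpha-x^\alpha)',0\big),\\
S_3(x)&=x+g_3(x_1),& g_3(s^\alpha)&=\omega(s^\alpha)\,e_d .
\end{alignat*}
Note that $g_3$ is well defined even if some of the $s^\alpha$ coincide. The three maps are additive coupling layers, and by \eqref{eq:ivt},
\[
x^\alpha\ \overset{S_1}{\longmapsto}\ \big((x^\alpha)',t^\alpha\big)\ \overset{S_2}{\longmapsto}\ \big((z^\alpha)',t^\alpha\big)\ \overset{S_3}{\longmapsto}\ \big((z^\alpha)',t^\alpha+\omega(s^\alpha)\big)=z^\alpha .
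\]
So $\Ft=S_3\circ S_2\circ S_1$ fits the data within $\epsilon$, using at most $3+2(N+1)$ one-neuron flows. On their nodes, $g_1$, $g_2$ and $g_3$ have Lipschitz constants at most $1$, $2N(c+\epsilon)$ and $\pi c/\epsilon$, respectively. Lemma \ref{lem:shear} now gives the first inequality in \eqref{eq:lip}. The second holds because $1+2N(c+\epsilon)\leq(1+6Nc)(1+2N\epsilon)$ and $\pi\leq6N$.
\end{proof}

\begin{remark}
Each one-neuron flow above has the form $x\mapsto x+w\,\sigma(a\cdot x+b)$ and is itself an additive coupling layer. Written with a field in $\mathcal F$, it has three weight layers of width $d$ and one added (identity) layer. Thus $\Ft$ has at most $6N+15$ weight layers and $2N+5$ added layers. Since $N\geq4$, both counts are below the counts $16N+1$ and $6N+1$ of \cite[Remark 2.7]{JZZ}.
\end{remark}

\subsection{Error estimation}\label{sec:error}

We now pass from the grid to the cube $K$, under the hypothesis of \cite{JZZ}.

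\begin{assumption}
The map $F:\R^d\to\R^d$ is a bijection, $F$ and $F^{-1}$ are Lipschitz, and $y^\alpha=F(x^\alpha)$.
\end{assumption}

As in \cite{LLS,JZZ}, we shrink most of each grid cell towards its corner. For $r\in(0,1)$, let $\theta_r:[0,1]\to[0,1]$ be the piecewise linear interpolant of $\theta_r(0)=0$, $\theta_r(r)=1-r$ and $\theta_r(1)=1$. Set
\[
h^r\big(\tfrac{k+s}n\big)=\tfrac{k+\theta_r(s)}n\quad(k=0,\ldots,n-1,\ s\in[0,1]),\qquad h^r(t)=t\quad(t\notin[0,1]),
\]
and $H^r(x)=(h^r(x_1),\ldots,h^r(x_d))$. Let $\delta=\sqrt d/n$ be the cell diameter. The map $H^r$ has three properties:
\begin{itemize}
\item[(i)] $H^r(K)=K$, and $H^r$ and its inverse move each point of $\R^d$ by at most $\delta$;
\item[(ii)] $H^r(x)\to x^\alpha$ as $r\to1$, for each $x$ in the cell $x^\alpha+[0,\frac1n)^d$;
\item[(iii)] $H^r$ and its inverse are compositions of $d(2n+1)$ one-neuron flows.
\end{itemize}
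The first two are immediate. For (iii), the time-one map of the scalar field $\mu\,\sigma(t-b)$ is the identity to the left of $b$ and has slope $e^\mu$ to the right. Let $h$ be $h^r$ or its inverse, with nodes $t_1<\cdots<t_{2n+1}$. For $k=1,2,\ldots$ in turn, apply this flow with $b=h(t_k)$ and with $e^\mu$ the ratio of the right and left slopes of $h$ at $t_k$. The composition is $h$. Doing so in each coordinate proves (iii).

\subsubsection{Error estimate for the forward map}

The next result is the forward half of \cite[Theorem 2.2 and Corollary 2.1]{JZZ}.

\begin{theorem}\label{thm:forward}
Let $F_{\rm nn}=\Ft\circ H^r\in\AF$ and $\Lambda=L_{\Ft}+L_F$. Then
\[
\|F_{\rm nn}-F\|^2_{\LL^2(K)}\leq2\big(\Lambda\delta(1-r)+\epsilon\big)^2+2\big(\tfrac12\Lambda\delta+\epsilon\big)^2(1-r^d)+2L_F^2(2r-1)^2\delta^2 .
\]
If $\epsilon=c_\epsilon n^{-1}$ and $1-r^d\leq\min(\Lambda^{-2},n^{-2})$, the right-hand side is at most $2[(3+L_F^2)d+3c_\epsilon^2]n^{-2}$.
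\end{theorem}
\begin{proof}
For $x=x^\alpha+s/n$ with $s\in[0,1)^d$, put $u(x)=\delta^{-1}\|H^r(x)-x^\alpha\|_2=(d^{-1}\sum_j\theta_r(s_j)^2)^{1/2}$. Since $\Ft-F$ is $\Lambda$-Lipschitz and $|\theta_r(s_j)-s_j|\leq|2r-1|$, we have
\begin{equation}\label{eq:pointwise}
\|F_{\rm nn}(x)-F(x)\|_2\leq\big(\epsilon+\Lambda\delta u(x)\big)+L_F|2r-1|\delta .
\end{equation}
Let $\rho=1-r$ and $q=1-r^d\geq\rho(1+r)$. On $[0,1]$, the function $\theta_r$ has mean $\rho$ and variance $r\rho/3\leq q/4$. Hence $\int_Ku^2\leq\rho^2+q/4$ and, by the reverse triangle inequality, $\int_K(u-\rho)^2\leq q/4$. Moreover, $u>\rho$ only on the set where some $s_j>r$, which has measure $q$. The Cauchy--Schwarz inequality then gives $\int_Ku\leq\rho+q/2$. Expanding the square, we obtain
\[
\int_K(\epsilon+\Lambda\delta u)^2\leq(\Lambda\delta\rho+\epsilon)^2+(\tfrac12\Lambda\delta+\epsilon)^2q ,
\]
and the first assertion follows from \eqref{eq:pointwise}. Under the conditions of the second, $\Lambda\rho\leq\Lambda\sqrt q\leq1$ and $\sqrt q\leq\frac12$, so the last bound is at most $\frac54(\delta+\epsilon)^2\leq3\delta^2+3\epsilon^2$.
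\end{proof}

\subsubsection{Error estimate for the inverse map}

It is also asserted in \cite[Theorem 2.2 and Corollary 2.1]{JZZ} that, for $\epsilon=c_\epsilon n^{-1}$ and $r$ close to $1$,
\begin{equation}\label{eq:claimed}
\|H^r\circ\Ft^{-1}-F^{-1}\|^2_{\LL^2(F(K))}\leq2L_F^d\big[\big(2(2+L_F)^2+1\big)d+2L_{F^{-1}}c_\epsilon+6\big]n^{-2}.
\end{equation}
This fails because of a familiar obstruction for volume-preserving flows (cf.\ \cite{KMR,Draxler}). Both in \cite{JZZ} and here, $\Ft$ is a composition of shears and preserves the Lebesgue measure $|\cdot|$. Take $F(x)=2x$. The set of $y\in F(K)=[0,2]^d$ with $\Ft^{-1}(y)\notin[-\frac14,\frac54]^d$ has measure at least $2^d-(\frac32)^d\geq\frac74$. For such $y$ the error is at least $\frac14$, since $h^r$ is the identity outside $[0,1]$ and $F^{-1}(y)\in K$. So the left-hand side of \eqref{eq:claimed} is at least $\frac7{64}$ for all $n$, $\epsilon$ and $r$. The same holds for the exact inverse $(H^r)^{-1}\circ\Ft^{-1}$ of $F_{\rm nn}$.

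The remedy is to shrink cells on the target side as well. One network and its exact inverse then approximate $F$ and $F^{-1}$ simultaneously.

\begin{theorem}\label{thm:both}
Let $\kappa=L_FL_{F^{-1}}$. For every integer $m\geq2$ there is a map $\Phi\in\AF$, composed of at most $2(n^d+m^d+1)+2d(n+m+1)$ one-neuron flows, such that
\[
\|\Phi-F\|_{\LL^2(K)}\leq L_F\Big(\frac{\sqrt d}n+\frac dm\Big),\qquad
\|\Phi^{-1}-F^{-1}\|_{\LL^2(F(K))}\leq L_F^{d/2}\Big(\frac{\sqrt d}n+\frac{\kappa d}m\Big).
\]
\end{theorem}
\begin{proof}
The set $F(K)$ lies in a cube of side $L_F\sqrt d$. Divide this cube into $m^d$ cells of diameter $\tilde\delta=L_Fd/m$. Let $Y$ be the set of their lower corners, and let $G^r$ be the analogue of $H^r$ for this grid. Let $P=\{x^\alpha\}_\alpha\cup F^{-1}(Y)$.

First we interpolate $F$ on $P$. No Lipschitz bound is needed here, so the two-stage scheme of \cite{AHZ} suffices. By avoiding finitely many hyperplanes, choose linearly independent $a,\tilde a\in\R^d$, with $a_d\tilde a_d\neq0$, such that $p\mapsto a\cdot p$ and $p\mapsto\tilde a\cdot F(p)$ are injective on $P$. Choose $z_p$ with $a\cdot z_p=a\cdot p$ and $\tilde a\cdot z_p=\tilde a\cdot F(p)$. Lemma \ref{lem:shear} gives one shear that sends each $p$ to $z_p$, and another that sends each $z_p$ to $F(p)$. Their composition $T$ satisfies $T(x^\alpha)=F(x^\alpha)$ for all $\alpha$, and $T^{-1}=F^{-1}$ on $Y$. Set
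\[
\Phi=(G^r)^{-1}\circ T\circ H^r,\qquad\text{so that}\qquad\Phi^{-1}=(H^r)^{-1}\circ T^{-1}\circ G^r .
\]
The number of flows follows from Lemma \ref{lem:shear} and (iii). By (i),
\begin{align*}
\|\Phi-F\|_{\LL^2(K)}&\leq\tilde\delta+\|T\circ H^r-F\|_{\LL^2(K)},\\
\|\Phi^{-1}-F^{-1}\|_{\LL^2(F(K))}&\leq|F(K)|^{1/2}\delta+\|T^{-1}\circ G^r-F^{-1}\|_{\LL^2(F(K))}.
\end{align*}
Now let $r\to1$ with $T$ fixed. By (ii), for $x$ in the cell of $x^\alpha$,
\[
\|T(H^r(x))-F(x)\|_2\to\|F(x^\alpha)-F(x)\|_2<L_F\delta .
\]
Likewise, for $y$ in the cell of $w\in Y$,
\[
\|T^{-1}(G^r(y))-F^{-1}(y)\|_2\to\|F^{-1}(w)-F^{-1}(y)\|_2<L_{F^{-1}}\tilde\delta .
\]
By bounded convergence and $0<|F(K)|\leq L_F^d$, both estimates hold for $r$ sufficiently close to $1$.
\end{proof}

\begin{remark}
The map $T$ is a coupling-based INN, since the linear coupling layer $x\mapsto(x',a\cdot x/a_d)$ conjugates the shear $x\mapsto x+g(a\cdot x)$ to an additive coupling layer. For $m=\lceil3\kappa\sqrt d\,n\rceil$, since $\kappa\geq1$, the squared errors are at most $\frac{16}9L_F^2dn^{-2}$ and $\frac{16}9L_F^ddn^{-2}$. These are below the two bounds stated in \cite[Corollary 2.1]{JZZ}. The price is $m^d$ evaluations of $F^{-1}$, and a depth $O(N)$ whose constant depends on $d$ and $\kappa$.
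\end{remark}

\begin{remark}
The samples $(x^\alpha,y^\alpha)$ alone give the same rate, with a different constant. For $w\in Y$, let $y^{\alpha(w)}$ be a sample nearest to $w$. If $w$ is not itself a sample, prescribe $T^{-1}(w)$ to be a point within $\delta$ of $x^{\alpha(w)}$, choosing these points distinct and off the grid. Every $y\in F(K)$ is within $L_F\delta$ of a sample, so $\|y-y^{\alpha(w)}\|_2<2\tilde\delta+L_F\delta$ when $y$ lies in the cell of $w$. Hence $\|T^{-1}(w)-F^{-1}(y)\|_2<\delta+L_{F^{-1}}(2\tilde\delta+L_F\delta)$. The proof above then gives the same forward bound, and the inverse bound $L_F^{d/2}\kappa(3\sqrt d/n+2d/m)$. For $m=n$, both errors are $O(N^{-1/d})$, with at most $4N+2+2d(2n+1)$ one-neuron flows.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AHZ} A.~\'Alvarez-L\'opez, A.~Hadj Slimane, and E.~Zuazua. Interplay between depth and width for interpolation in neural ODEs. \emph{Neural Networks}, 180:106640, 2024. arXiv:2401.09902.

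\bibitem{ALZ} A.~\'Alvarez-L\'opez, L.~Liverani, and E.~Zuazua. Constructive interpolation and generalization rates for neural ODEs: a control perspective. arXiv:2606.00469, 2026.

\bibitem{Arora} R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee. Understanding deep neural networks with rectified linear units. In \emph{ICLR}, 2018.

\bibitem{NICE} L.~Dinh, D.~Krueger, and Y.~Bengio. NICE: non-linear independent components estimation. arXiv:1410.8516, 2014.

\bibitem{RealNVP} L.~Dinh, J.~Sohl-Dickstein, and S.~Bengio. Density estimation using Real NVP. In \emph{ICLR}, 2017.

\bibitem{Draxler} F.~Draxler, S.~Wahl, C.~Schn\"orr, and U.~K\"othe. On the universality of volume-preserving and coupling-based normalizing flows. arXiv:2402.06578, 2024.

\bibitem{Ishikawa} I.~Ishikawa, T.~Teshima, K.~Tojo, K.~Oono, M.~Ikeda, and M.~Sugiyama. Universal approximation property of invertible neural networks. arXiv:2204.07415, 2022.

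\bibitem{JZZ} B.~Jin, Z.~Zhou, and J.~Zou. On the approximation of bi-Lipschitz maps by invertible neural networks. arXiv:2308.09367, 2023. Journal version: \emph{Neural Networks}, 174, 2024.

\bibitem{KMR} F.~Koehler, V.~Mehta, and A.~Risteski. Representational aspects of depth and conditioning in normalizing flows. In \emph{ICML}, 2021. arXiv:2010.01155.

\bibitem{LLS} Q.~Li, T.~Lin, and Z.~Shen. Deep learning via dynamical systems: an approximation perspective. arXiv:1912.10382, 2019.

\bibitem{LLZ} Q.~Liu, Q.~L\"u, and E.~Zuazua. Autonomous flows: exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002, 2026.

\bibitem{Park} S.~Park, C.~Yun, J.~Lee, and J.~Shin. Minimum width for universal approximation. In \emph{ICLR}, 2021. arXiv:2006.08859.

\bibitem{RZ} D.~Ruiz-Balet and E.~Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Review}, 65(3):735--773, 2023.

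\bibitem{Teshima} T.~Teshima, I.~Ishikawa, K.~Tojo, K.~Oono, M.~Ikeda, and M.~Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. In \emph{NeurIPS}, 2020. arXiv:2006.11469.

\end{thebibliography}
\end{document}
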